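\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\tH}{\mathsf{H}}
\newcommand{\tT}{\mathsf{T}}
\newcommand{\nuc}[1]{\left\|#1\right\|_*}
\newcommand{\fro}[1]{\left\|#1\right\|_{\mathsf F}}
\newcommand{\ip}[2]{\left\langle #1,#2\right\rangle}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diag}{diag}

\begin{document}
\title{Simultaneous Blind Demixing and Super-resolution\\ with Arbitrary Randomly Interleaved Subspaces}
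\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the recovery of $K$ signals with $r$ spikes each from $n$ samples of their mixture, when each signal is blurred by an unknown function from a known $s$-dimensional subspace. We allow arbitrary subspace matrices, provided that the rows of each are put in an independent uniformly random order. The spike locations of each signal and of the mixture are assumed $\mu_1$-incoherent. We give a counting condition on the rows, including $n\ge Ksr$, that is necessary for all such signals to be identifiable. Strengthened by a factor of order $\mu_1\log^5 n$, the same condition is sufficient: with high probability, a sequence of convex Hankel programs converges linearly to every such signal. No isotropy, centering, boundedness or condition number of the subspace matrices is involved. We also show that the linear-in-$K$ guarantee stated for the Multiple Vectorized Hankel Lift is false. With DFT rows and random sources, that program fails with probability tending to one when $K\to\infty$ and $2r\le n=o((Kr)^2/\sqrt s)$. In the same model with $s\ge2$, the new method succeeds once $n\gtrsim Ksr\log^7 n$.
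\end{abstract}

\section{Introduction}
A receiver shared by several radar or communication users observes a sum of point source signals, each convolved with its own unknown waveform \cite{vargas}. It must separate the users and locate their sources off the grid. This is simultaneous blind demixing and super-resolution, the multi-user form of blind super-resolution \cite{chi,yang,vhl}.

The standard way to make the problem well posed is to place each waveform in a known subspace. This raises a basic question: which families of subspaces allow recovery? Existing guarantees treat random subspace matrices whose rows are isotropic and have bounded entries.

Within that model, atomic norm minimization was proposed in \cite{vargas,raza} and analyzed for general $K$ in \cite{daei}. Wang et al.\ \cite{wang} introduced the Multiple Vectorized Hankel Lift (MVHL) and stated that $n\gtrsim Ksr\log(sn)$ samples suffice. Chen \cite{chen} proved convergence of scaled gradient descent for centered rows when $n\gtrsim K^2s^2r^2\kappa^2\log^2(sn)$, where $\kappa$ is a condition number. That paper quotes the bounds $K^2sr\log^4(sn)$ for MVHL and $Ksr\log^2(sn)$ for the atomic norm with random coefficients. In blind demixing without unknown locations, Gaussian codes give linear dependence on $K$ \cite{jks}, and deterministic subspaces have been treated under random sign modulation \cite{hameed}. For sparse regression, \cite{cms} allows any design matrix, but bounds only the prediction error, on random supports.

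In this paper we answer the question, up to logarithmic factors, for arbitrary subspace matrices with independently and randomly ordered rows and for incoherent source locations. The answer is combinatorial: what matters is how many disjoint bases the rows contain. Our method, the Centered Hankel Lift (CHL), treats the component that the users have in common as one more user. Some such change is needed. We prove that MVHL requires quadratically many samples in $K$ for the DFT ensemble used in the experiments of \cite{wang}, so the main theorem of \cite{wang} does not hold as stated.

\section{Problem formulation and proposed method}
\subsection{Problem Formulation}
User $k$ has a set $\cT_k\subset[0,1)$ of at most $r$ locations, with amplitudes $d_{k,\tau}\in\C$. Its point spread function has spectrum $B_kh_k$, where $B_k\in\C^{n\times s}$ is known and $h_k\in\C^s$ is not. Write $b_{k,j}^\tH$ for row $j$ of $B_k$; we also call the vectors $b_{k,j}$ rows. With $a_\tau=(e^{-2\pi\imath j\tau})_{j=0}^{n-1}$, put
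\[
x_k=\sum_{\tau\in\cT_k}d_{k,\tau}a_\tau,\qquad X_k^\natural=h_kx_k^\tT\in\C^{s\times n}.
\]
The task is to recover $\{X_k^\natural\}$ from
\begin{equation}\label{eq:obs}
y[j]=\sum_{k=1}^K b_{k,j}^\tH X_k^\natural e_j+\epsilon[j],\qquad j=0,\dots,n-1,\qquad \|\epsilon\|_2\le\eta .
\end{equation}
The locations can then be found by MUSIC \cite{vhl}.

Let $n_1=\lceil n/2\rceil$ and $n_2=n+1-n_1$. For a matrix $X$ with $n$ columns, $\cH(X)$ is the $n_1\times n_2$ block matrix whose $(p,q)$ block is the column $Xe_{p+q}$. Column $j$ occurs $w_j=\min\{j+1,n_1,n_2,n-j\}$ times, and we set $W=\diag(w_j)$. For $\eta=0$, MVHL is the program
\begin{equation}\label{eq:mvhl}
\min\ \sum_{k=1}^K\nuc{\cH(X_k)}\quad\text{s.t.}\quad \sum_{k=1}^K b_{k,j}^\tH X_ke_j=y[j]\ \text{ for all }j.
\end{equation}
Throughout, $L=\log n$ and $\ip{A}{B}=\operatorname{tr}(A^\tH B)$. The letters $c,C$ and the signs $\lesssim,\gtrsim$ refer to positive absolute constants. Distances between locations are wrap-around distances.

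\subsection{Proposed Method}
CHL has one integer parameter $t$, with $1\le t\le n/(32Ks)$.

\emph{Step 1: normalize each user.} The \emph{core} of $B_k$ is an affine subspace $F_k\subset\C^s$ that maximizes
\begin{equation}\label{eq:core}
\#\{j:b_{k,j}\in F\}-t\dim F ,
\end{equation}
where $\dim\emptyset=-1$. Put $s_k=\dim F_k$.

\begin{lemma}\label{lem:norm}
For every $B_k$, the core is nonempty and at most $t(s-s_k)$ rows lie outside it. There are $c_k\in\C^s$ and $R_k\in\C^{s\times s_k}$ with $F_k=c_k+\operatorname{range}(R_k)$, and weights $u_{k,j}\in[0,1]$ vanishing outside the core, with the following property. Define $\xi_{k,j}\in\C^{s_k}$ by $b_{k,j}=c_k+R_k\xi_{k,j}$ for rows in the core, and $\xi_{k,j}=0$ otherwise. Then
\begin{equation}\label{eq:norm}
\sum_j(1-u_{k,j})\le2st,\quad \sum_ju_{k,j}\xi_{k,j}=0,\quad \frac1n\sum_ju_{k,j}\xi_{k,j}\xi_{k,j}^\tH=I,\quad u_{k,j}\|\xi_{k,j}\|_2^2\le\frac{2n}t .
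\end{equation}
\end{lemma}

These objects come from one submodular minimization and one convex program (Section~\ref{sec:construct}). We compute them from the sorted list of rows, so $F_k,c_k,R_k$ do not depend on the row order. The weights are an affine version of the leverage-reducing reweighting of \cite{cohen}, which is related to the scalings of Barthe and Forster \cite{barthe,forster}.

\emph{Step 2: split off the common component.} Define
\[
Y_0^\natural=\sum_{k=1}^Kc_k^\tH X_k^\natural\in\C^{1\times n},\qquad Y_k^\natural=R_k^\tH X_k^\natural\in\C^{s_k\times n}\quad(1\le k\le K).
\]
We identify a tuple $Y=(Y_0,\dots,Y_K)$ with the matrix obtained by stacking it. Let $J=\{j:b_{k,j}\in F_k\text{ for all }k\}$ and
\[
\cB(Y)[j]=Y_0e_j+\sum_{k=1}^K\xi_{k,j}^\tH Y_ke_j,\qquad j\in J.
\]
Then $\|\cB(Y^\natural)-y_J\|_2\le\eta$. The new user $0$ has up to $Kr$ spikes but only one row. An extra variable is used in a similar way for mean removal in message passing \cite{vila}.

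\emph{Step 3: iterate two convex programs.} Let $\alpha_0=1$, $\alpha_k=nL/t$ for $k\ge1$, and $\gamma=c_\star L^{-3/2}$, where $c_\star$ is a small absolute constant. Put
\[
\cK_k=\Big\{E:\ \|E\|\le1,\ \fro{\cH^*(E)W^{-1}}\le\gamma/\sqrt{\alpha_k}\Big\},
\]
where $E$ has the size of $\cH(Y_k)$. Starting from $E_k^0=0$, compute for $i=1,2,\dots$
\begin{align}
Y^i&\in\operatorname*{arg\,min}_{\|\cB(Y)-y_J\|_2\le\eta}\ \sum_{k=0}^K\alpha_k\Big(\nuc{\cH(Y_k)}-\re\ip{E_k^{i-1}}{\cH(Y_k)}\Big)^2,\label{eq:Y}\\
E_k^i&\in\operatorname*{arg\,max}_{E\in\cK_k}\ \re\ip{E}{\cH(Y_k^i)},\qquad k=0,\dots,K.\label{eq:E}
\end{align}
Each bracket in \eqref{eq:Y} is convex and nonnegative. Both steps are semidefinite programs of polynomial size, and we treat all convex programs as solved exactly. The alternation resembles truncated nuclear norm minimization \cite{hu}, with $\cK_k$ in place of a rank constraint.

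\section{Main results}
We use two assumptions.

\begin{assumption}\label{as:1}
$B_k=\Pi_k\bar B_k$, where $\bar B_1,\dots,\bar B_K\in\C^{n\times s}$ are arbitrary and $\Pi_1,\dots,\Pi_K$ are independent uniformly random permutation matrices.
\end{assumption}

\begin{remark}
Each user interleaves its subcarriers, in the spirit of interleave-division multiple access \cite{idma}. Independent matrices with i.i.d.\ rows satisfy the assumption conditionally on their unordered rows, whatever the row distributions are. Some assumption on the order is needed, since two users with $B_1=B_2$ cannot be told apart.
\end{remark}

For a finite set $\cT\subset[0,1)$, let $V_m(\cT)=(e^{-2\pi\imath j\tau})_{0\le j<m,\,\tau\in\cT}$. The \emph{leverage} of a row of a matrix is the corresponding diagonal entry of the orthogonal projector onto its range. Let $\lambda(\cT)$ be the largest leverage of a row of $V_{n_1}(\cT)$ or $V_{n_2}(\cT)$.

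\begin{assumption}\label{as:2}
For some $\mu_1\ge1$, we have $\lambda(\cT_k)\le\mu_1r/n$ for every $k$, and $\lambda(\cT_1\cup\dots\cup\cT_K)\le\mu_1Ksr/n$.
\end{assumption}

\begin{remark}
The first inequality is the incoherence assumption of \cite{wang}. The second is additional. Both hold with $\mu_1\lesssim\log(n/\sigma)$, where $\sigma$ is the least singular value of $V_{\lfloor n/8\rfloor}(\bigcup_k\cT_k)$, if this matrix has full column rank. For $Kr\le cn/L$ independent uniform locations, both hold with $\mu_1\lesssim L^2$ with high probability. See Lemma~\ref{lem:lev}. Nothing is assumed about the amplitudes or the vectors $h_k$.
\end{remark}

The proofs of the following results are in Section~\ref{sec:proofs}.

\begin{theorem}\label{thm:main}
Let Assumption~\ref{as:1} hold and let $C\mu_1r\log^5n\le t\le n/(32Ks)$. With probability $1-O(n^{-2})$, for all signals satisfying Assumption~\ref{as:2}, all $\|\epsilon\|_2\le\eta$ and all $i\ge1$,
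\begin{equation}\label{eq:main}
\tfrac1n\fro{(Y^i-Y^\natural)W}\le 8^{-i}\cdot\tfrac1n\fro{Y^\natural W}+C\eta .
\end{equation}
\end{theorem}

Thus the centered components are always recovered. In the normalized coordinates and the tapered norm of \eqref{eq:main}, noise is amplified only by an absolute constant. It remains to say when $Y^\natural$ determines $\{X_k^\natural\}$.

An \emph{affine basis} of $\C^s$ is a set of $s+1$ affinely independent points. Call the family $\{B_k\}$ \emph{$p$-rich} if
\begin{enumerate}
\item $n\ge Ksp$;
\item the rows of every $B_k$ contain $p$ disjoint bases of $\C^s$;
\item for all $k$ with at most one exception, the rows of $B_k$ contain at least $p/2$ disjoint affine bases of $\C^s$.
\end{enumerate}
Disjointness refers to row indices. Richness does not depend on the order of the rows or on the basis chosen for each subspace.

\begin{theorem}\label{thm:char}
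(a) Let $2r\le n$, and let the rows be in any order. If the noiseless measurements determine $\{X_k^\natural\}$ among all signals satisfying Assumption~\ref{as:2} with $\mu_1=4$, then $\{B_k\}$ is $r$-rich.

(b) Let Assumption~\ref{as:1} hold, let $t\ge C\mu_1r\log^5n$, and let $\{B_k\}$ be $32t$-rich. Then $\{X_k^\natural\}$ is a known linear function of $Y^\natural$. Hence, with probability $1-O(n^{-2})$, noiseless CHL converges linearly to $\{X_k^\natural\}$ for every signal satisfying Assumption~\ref{as:2}.
\end{theorem}

\begin{remark}
If any $s+1$ rows of each $B_k$ are affinely independent, the family is $\lfloor n/(2Ks)\rfloor$-rich. So $n\gtrsim\mu_1Ksr\log^5n$ suffices for independent matrices with i.i.d.\ rows from any densities on $\C^s$ or $\mathbb R^s$. The densities may be unknown, heavy tailed, or concentrated arbitrarily near one point.
\end{remark}

DFT rows all have first entry $1$, so they contain no affine basis. The next result covers them, along with every other ensemble allowed in \cite{wang}, by excluding degenerate signals.

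\begin{corollary}\label{cor:iso}
Let all rows be i.i.d.\ with $\E bb^\tH=I$ and $\|b\|_\infty^2\le\mu_0$, and with any mean. Let $t=\lceil C\mu_1r\log^5n\rceil$ and $n\ge32(K+\mu_0)st$. With probability $1-O(n^{-2})$, each $R_k^\tH$ has a kernel of dimension at most one, and noiseless CHL yields estimates converging linearly to $\{X_k^\natural\}$ for every signal such that Assumption~\ref{as:2} holds, $x_1,\dots,x_K$ are linearly independent, and $R_k^\tH h_k\ne0$ for all $k$.
\end{corollary}

\section{Recovery ability of MVHL}
We report no simulations. Instead we analyze the random sources simulated in \cite{wang}. Each user has $r$ uniform locations. The amplitudes have moduli in $[1,11]$ and uniform phases. Each $h_k$ is uniform on the real or complex unit sphere. All these variables are independent of each other and of $\{B_k\}$.

\begin{theorem}\label{thm:neg}
For these sources, suppose that $K\to\infty$, $2r\le n$ and $n\sqrt s/(Kr)^2\to0$. With probability tending to one, $\{X_k^\natural\}$ is not a minimizer of \eqref{eq:mvhl} for any matrices $B_k$ whose first columns consist of ones.
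\end{theorem}

\begin{corollary}\label{cor:dft}
For the same sources, let $s\ge2$ and let the rows be i.i.d.\ of the form $(1,e^{2\pi\imath f},\dots,e^{2\pi\imath(s-1)f})$, with $f$ uniform on $\{0,1/s,\dots,(s-1)/s\}$ or on $[0,1)$. If $n\ge CKsr\log^7n$, then noiseless CHL, with $t$ of order $r\log^7n$, recovers $\{X_k^\natural\}$ in the limit with probability $1-O(n^{-2})$.
\end{corollary}

\begin{remark}
Take $s=2$, $r=1$, $n=\lceil K^{3/2}\rceil$ and rows $(1,\pm1)$. Both assumptions of \cite{wang} hold with constant parameters, so its main theorem predicts that MVHL succeeds. With probability tending to one, MVHL fails and CHL succeeds. The argument of \cite{wang} needs the cross terms between users to be small, but these do not have mean zero when $\E b\neq0$.
\end{remark}

\section{Proofs of Main Results}\label{sec:proofs}
For $v=(v_0,\dots,v_K)$, write $|v|_\alpha=(\sum_k\alpha_kv_k^2)^{1/2}$. We first reduce Theorem~\ref{thm:main} to one inequality for $\cB$. We then construct the normalization and prove that inequality.

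\subsection{Deterministic Convergence Condition}
\begin{theorem}\label{thm:det}
Suppose that for every tuple $Z$,
\begin{equation}\label{eq:cond}
\fro{ZW}\le C_1\Big(n\|\cB(Z)\|_2+L^{3/2}\big|(\nuc{\cH(Z_k)})_{k=0}^K\big|_\alpha\Big).
\end{equation}
Let $c_\star=1/(20C_1)$ and $C\mu_1rL^5\le t\le n/(32Ks)$, with $C$ large in terms of $C_1$. Then \eqref{eq:main} holds for every signal satisfying Assumption~\ref{as:2}.
\end{theorem}

\begin{proof}
Let $M_k=\cH(Y_k^\natural)=U_k\Sigma_kV_k^\tH$ be a compact SVD. We claim that
\begin{equation}\label{eq:inK}
U_kA\in\cK_k\quad\text{and}\quad A'V_k^\tH\in\cK_k\qquad\text{whenever }\|A\|,\|A'\|\le1 .
\end{equation}
The estimate is of the kind used in \cite{emac,vhl}. Each $Y_k^\natural$ is a column vector times a sum of exponentials, with locations in $\cT_k$ if $k\ge1$ and in $\cT_0:=\bigcup_{k\ge1}\cT_k$ if $k=0$. So each block row of $U_k$, and each row of $V_k$, has squared Frobenius norm at most $\lambda(\cT_k)$. The same holds for the block rows of $E=U_kA$. Since $w_{p+q}\ge\min\{p+1,n_1-p\}$, Cauchy--Schwarz gives
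\[
\fro{\cH^*(E)W^{-1}}^2\le\sum_{p,q}\frac{\|E_{pq}\|_2^2}{w_{p+q}}\le\lambda(\cT_k)\sum_p\frac1{\min\{p+1,n_1-p\}}\le4L\lambda(\cT_k).
\]
For $E=A'V_k^\tH$, sum over columns instead. Moreover $4L\lambda(\cT_k)\le\gamma^2/\alpha_k$. For $k\ge1$ this follows from $t\ge C\mu_1rL^5$, and for $k=0$ from $n\ge32Kst$. This proves \eqref{eq:inK}.

Let $g_k(Y,E)=\nuc{\cH(Y_k)}-\re\ip{E_k}{\cH(Y_k)}$, which is nonnegative for $E_k\in\cK_k$. For a feasible $Y$, put
\[
Z=Y-Y^\natural,\qquad\Delta_k=\cH(Z_k),\qquad\nu_k=\nuc{\Delta_k},\qquad\rho_k=\gamma\alpha_k^{-1/2}\fro{Z_kW}.
\]
Every $E\in\cK_k$ satisfies $|\ip{E}{\Delta_k}|=|\ip{\cH^*(E)W^{-1}}{Z_kW}|\le\rho_k$. By \eqref{eq:inK} and duality, each of $|\ip{U_kV_k^\tH}{\Delta_k}|$, $\nuc{U_k^\tH\Delta_k}$ and $\nuc{\Delta_kV_k}$ is therefore at most $\rho_k$. The subgradient inequality gives
\[
\nuc{M_k+\Delta_k}-\nuc{M_k}\ge\re\ip{U_kV_k^\tH}{\Delta_k}+\nuc{(I-U_kU_k^\tH)\Delta_k(I-V_kV_k^\tH)}\ge\nu_k-3\rho_k .
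\]
Hence $g_k(Y,E)\ge g_k(Y^\natural,E)+\nu_k-4\rho_k\ge\nu_k-4\rho_k$, and so
\begin{equation}\label{eq:a}
|\nu|_\alpha\le|g(Y,E)|_\alpha+4|\rho|_\alpha .
\end{equation}
Since $\|\cB(Z)\|_2\le2\eta$, condition \eqref{eq:cond} gives
\begin{equation}\label{eq:b}
|\rho|_\alpha=\gamma\fro{ZW}\le\tfrac1{20}|\nu|_\alpha+2C_1\gamma n\eta .
\end{equation}
Combining \eqref{eq:a} and \eqref{eq:b},
\begin{equation}\label{eq:c}
\gamma\fro{ZW}\le\tfrac1{16}|g(Y,E)|_\alpha+\tfrac52C_1\gamma n\eta .
\end{equation}
In particular the objective in \eqref{eq:Y} is coercive on the feasible set, so its minimum is attained.

Put $Y^0=0$ and $\delta_i=\fro{(Y^i-Y^\natural)W}$. For every $i\ge0$, $E_k^i$ maximizes $\re\ip{E}{\cH(Y_k^i)}$ over $\cK_k$, and $U_kV_k^\tH\in\cK_k$. With $\Delta_k$ and $\rho_k$ formed from $Y^i$, this gives
\[
g_k(Y^\natural,E^i)=\re\ip{U_kV_k^\tH-E_k^i}{M_k}\le\re\ip{E_k^i-U_kV_k^\tH}{\Delta_k}\le2\rho_k .
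\]
As $Y^\natural$ is feasible, $|g(Y^{i+1},E^i)|_\alpha\le|g(Y^\natural,E^i)|_\alpha\le2\gamma\delta_i$. Now \eqref{eq:c} yields $\delta_{i+1}\le\delta_i/8+\frac52C_1n\eta$, which implies \eqref{eq:main}.
\end{proof}

\subsection{Construction of the Normalization}\label{sec:construct}
We use Edmonds' base packing theorem \cite{edmonds}: a matroid on a ground set $S$ has $t$ disjoint bases if and only if $|S\setminus A|\ge t(\operatorname{rk}S-\operatorname{rk}A)$ for all $A\subset S$.

\begin{proof}[Proof of Lemma~\ref{lem:norm}]
We drop the index $k$ and write $d=\dim F+1$. Comparing $F$ with $\C^s$ in \eqref{eq:core} shows that at most $t(s-\dim F)$ rows lie outside $F$. Since $n>t(s+1)$, the core is nonempty.

Let $S$ index the rows in $F$. By maximality, their affine hull is $F$. For a set $A$ of rows, let $\operatorname{rk}A$ be one plus the dimension of its affine hull. This is a matroid rank function, so the core can be found by minimizing the submodular function $t\operatorname{rk}A-|A|$. Comparing $F$ with the affine hull of $A\subset S$ gives Edmonds' condition. Thus $S$ contains $t$ disjoint affine bases of $F$.

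Choose affine coordinates on $F$. For $j\in S$, let $v_j\in\C^d$ consist of a $1$ followed by the coordinates of $b_j$. On $[0,\infty)^S$ consider
\[
\psi(z)=\log\det\Big(\sum_{j\in S}e^{-z_j}v_jv_j^\tH\Big)+\frac2t\sum_{j\in S}z_j .
\]
By Cauchy--Binet, the determinant is a positive combination of the terms $\exp(-\sum_{j\in A}z_j)$ over all affine bases $A$. So $\psi$ is convex. One of the $t$ disjoint bases has $\sum_{j\in A}z_j\le\frac1t\sum_{j\in S}z_j$. So $\psi(z)\ge\text{const}+\frac1t\sum_jz_j$, and a minimizer $z$ exists.

Put $u_j=e^{-z_j}$ on $S$ and $u_j=0$ elsewhere. Let $\ell_j=u_jv_j^\tH(\sum_iu_iv_iv_i^\tH)^{-1}v_j$. Since $\partial_j\psi=2/t-\ell_j$, we have $\ell_j\le2/t$, with equality when $u_j<1$. As $\sum_j\ell_j=d$, at most $dt/2$ rows of $S$ have $u_j<1$. Hence $\sum_j(1-u_j)\le t(s-d+1)+dt/2\le2st$.

Let $c$ be the $u$-weighted mean of the rows. Choose $R\in\C^{s\times(d-1)}$ with $RR^\tH=\frac1n\sum_ju_j(b_j-c)(b_j-c)^\tH$. This gives the second and third properties in \eqref{eq:norm}. The numbers $\ell_j$ do not depend on the affine coordinates. In the coordinates $\xi$ they equal $u_j(1/\sum_iu_i+\|\xi_j\|_2^2/n)$, which gives the fourth.
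\end{proof}

\subsection{Validating the Condition and Completing the Proof}
We use three concentration results.
\begin{itemize}
\item The matrix Chernoff and Bernstein inequalities \cite{tropp} also hold for sampling without replacement \cite{gross}.
\item Let $A_j$ be adapted positive semidefinite $d\times d$ matrices with $\|A_j\|\le R$. The probability that their conditional means sum to at least $\mu I$, while $\lambda_{\min}(\sum_jA_j)\le\mu/2$, is at most $de^{-\mu/(8R)}$ \cite{troppm}.
\item Let $N=\sum_ja_{\pi(j),j}$, with $a_{ij}\in[0,1]$ and $\pi$ a uniform permutation. Then $\PP(|N-\E N|\ge x)\le2\exp(-x^2/(4\E N+2x))$ \cite[Prop.~1.1]{chatterjee}. In particular,
\begin{equation}\label{eq:perm}
\PP(N\le\E N/2-x)\le2e^{-x/10}.
\end{equation}
\end{itemize}

We weight each sample by the \emph{product} of the users' weights, because this preserves their independence. Define $\beta_j=(\beta_{0,j},\dots,\beta_{K,j})$ by
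\[
\beta_j=\Big(\prod_{k=1}^Ku_{k,j}\Big)^{1/2}(1,\xi_{1,j},\dots,\xi_{K,j}).
\]

\begin{lemma}\label{lem:rows}
Under the hypotheses of Theorem~\ref{thm:main}, with probability $1-O(n^{-2})$,
\begin{equation}\label{eq:rows}
\frac1n\sum_j\beta_j\beta_j^\tH\succeq\frac1{16}I,\qquad\max_j\sum_{k=0}^K\frac{\|\beta_{k,j}\|_2^2}{\alpha_k}\le C .
\end{equation}
\end{lemma}

\begin{proof}
We have $\|\beta_j\|_2^2\le1+\sum_ku_{k,j}\|\xi_{k,j}\|_2^2$. For fixed $j$ the summands are independent and lie in $[0,2n/t]$. Their means total at most $Ks\le n/t$. By Chernoff's bound,
\begin{equation}\label{eq:trunc}
\|\beta_j\|_2^2\le CnL/t
\end{equation}
except with probability $n^{-10}$. Since $|\beta_{0,j}|\le1$, the second claim follows.

For $0\le j<n/2$, let $\E_j$ denote expectation given rows $0,\dots,j-1$ of all users. Under this conditioning the pairs $(u_k,\xi_k):=(u_{k,j},\xi_{k,j})$ are independent across $k$. Each is uniform on that user's remaining rows, which form a uniformly random subset of size at least $n/2$. By \eqref{eq:norm},
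\[
\bar u_k:=\E_ju_k\ge1-4st/n\ge1-1/(4K).
\]
By \eqref{eq:norm} and the inequalities for sampling without replacement, with probability $1-O(n^{-2})$ we also have, for all these $j$ and all $k$,
\begin{equation}\label{eq:rem}
\E_j[u_k\xi_k\xi_k^\tH]\succeq\tfrac34I,\qquad\|\E_j[u_k\xi_k]\|_2\le C\Big(\sqrt{\frac{sL}n}+\frac L{\sqrt{nt}}\Big)\le\frac1{8\sqrt K}.
\end{equation}

Suppose \eqref{eq:rem} holds at step $j$. Tilt the law of user $k$ by the density $u_k/\bar u_k$. The vectors $\xi_k$ remain independent. Their tilted means $m_k$ satisfy $\sum_k\|m_k\|_2^2\le1/36$, and their tilted covariances are at least $0.7I$. Also $\prod_k\bar u_k\ge3/4$. Thus for every $v=(v_0,\dots,v_K)$,
\[
\E_j|\beta_j^\tH v|^2\ge\frac34\Big(\Big|v_0+\sum_{k\ge1}m_k^\tH v_k\Big|^2+0.7\sum_{k\ge1}\|v_k\|_2^2\Big)\ge\frac38\|v\|_2^2,
\]
where we used $|a+b|^2\ge|a|^2/2-|b|^2$.

The conditional means of $u_k\|\xi_k\|_2^2$ are at most $2s$, so \eqref{eq:trunc} also holds conditionally, except with probability $n^{-10}$. Moreover $\|\beta_j\|_2^2\le n^2$ always. Let $A_j$ be $\beta_j\beta_j^\tH$ times the indicator of \eqref{eq:trunc}. Then $\E_jA_j\succeq I/4$ under \eqref{eq:rem}. Apply the adapted Chernoff bound with $\mu=n/8$, $R=CnL/t$ and $d\le n$. Its failure probability is at most $ne^{-ct/L}\le n^{-2}$, and the first claim follows.
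\end{proof}

For a tuple $Z$, expand $Z_ke_j=\sum_{l=0}^{n-1}\theta_{k,l}e^{-2\pi\imath jl/n}$ and put $\|Z_k\|_{\mathsf A}=\sum_l\|\theta_{k,l}\|_2$.

\begin{lemma}\label{lem:width}
Let $\beta_0,\dots,\beta_{n-1}$ be fixed vectors satisfying \eqref{eq:rows}, and let $\pi$ be a uniform permutation. With probability $1-O(n^{-2})$, for every $Z$,
\[
\fro{Z}^2\lesssim\sum_j|\beta_{\pi(j)}^\tH Ze_j|^2+L^3\sum_k\alpha_k\|Z_k\|_{\mathsf A}^2 .
\]
\end{lemma}

\begin{proof}
We build a net by the online-learning method of \cite{zhang} and then count level sets, as in \cite{haviv}. After dividing the $\beta_i$ by a constant, we may assume $\sum_k\|\beta_{k,i}\|_2^2/\alpha_k\le1$ and $\frac1n\sum_i\beta_i\beta_i^\tH\succeq cI$. By homogeneity we may assume $\sum_k\alpha_k\|Z_k\|_{\mathsf A}^2=1$. Put
\[
f_{ij}=\beta_i^\tH Ze_j=\ip{\phi_{ij}}{\theta},\qquad(\phi_{ij})_{k,l}=\beta_{k,i}e^{2\pi\imath jl/n}.
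\]
By Cauchy--Schwarz, $|f_{ij}|\le1$.

\emph{The net.} For arrays $g$ of the same shape as $\theta$, let
\[
\Psi(g)=\frac12\sum_k\alpha_k^{-1}\Big(\sum_l\|g_{k,l}\|_2^L\Big)^{2/L}.
\]
For $q\ge2$, half the squared norm of a Lebesgue space of exponent $q$ is $(q-1)$-smooth \cite{bcl}. The space $\ell_q(\ell_2)$ embeds isometrically in such a space by means of Gaussian variables. Therefore
\[
\Psi(g+g')\le\Psi(g)+\re\ip{g'}{\nabla\Psi(g)}+L\Psi(g').
\]
Also $\Psi(\phi_{ij})\le n^{2/L}/2\le4$, and $\re\ip g\theta\le\sqrt{2\Psi(g)}\le\Psi(g)+\frac12$.

Fix $\varepsilon\in(0,1]$ and start from $g=0$. If $|\ip{\phi_{ij}}{\theta-\nabla\Psi(g)}|>\varepsilon$ for some $(i,j)$, choose $\zeta\in\{\pm1,\pm\imath\}$ with $\re\ip{\zeta\phi_{ij}}{\theta-\nabla\Psi(g)}>\varepsilon/2$, and add $\frac{\varepsilon}{16L}\zeta\phi_{ij}$ to $g$. This raises $\re\ip g\theta-\Psi(g)$ by at least
\[
\frac{\varepsilon^2}{32L}-\frac{\varepsilon^2}{64L}=\frac{\varepsilon^2}{64L}.
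\]
That quantity starts at $0$ and never exceeds $\frac12$, so the process stops within $32L/\varepsilon^2$ steps. The final $g$ is determined by the list of triples $(i,j,\zeta)$. Hence there is a fixed family of at most $\exp(CL^2/\varepsilon^2)$ arrays $\hat f$ such that every $f$ is within $\varepsilon$ of one of them in all $n^2$ entries.

\emph{Counting.} For each dyadic $\varepsilon\in[1/n,1]$ and each $\hat f$ in its family, apply \eqref{eq:perm} to the indicator of $\{|\hat f_{ij}|>2\varepsilon\}$, with $x=C'L^2/\varepsilon^2$ and $C'$ large. If $\hat f$ approximates $f$, this set contains $\{|f_{ij}|>4\varepsilon\}$ and is contained in $\{|f_{ij}|>\varepsilon\}$. By a union bound, with probability $1-O(n^{-2})$, for all $Z$ and all these $\varepsilon$,
\[
\frac1{2n}\#\{(i,j):|f_{ij}|>4\varepsilon\}\le\#\{j:|f_{\pi(j),j}|>\varepsilon\}+\frac{C'L^2}{\varepsilon^2}.
\]
Multiply by $\varepsilon^2$ and sum over the $O(L)$ values of $\varepsilon$. Entries with $|f_{ij}|\le8/n$ contribute $O(1)$ to $\frac1n\sum_{i,j}|f_{ij}|^2$. We obtain
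\[
c\fro Z^2\le\frac1n\sum_{i,j}|f_{ij}|^2\lesssim\sum_j|f_{\pi(j),j}|^2+L^3 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The sequence $(\beta_j)$ is exchangeable, and \eqref{eq:rows} does not depend on its order. We condition on the unordered vectors and apply Lemma~\ref{lem:width} to $ZW$. The product weights are at most $1$ and vanish outside $J$, so
\[
\sum_j|\beta_j^\tH ZWe_j|^2\le n^2\|\cB(Z)\|_2^2 .
\]
Next take an SVD $\cH(Z_k)=\sum_m\sigma_mp_mq_m^\tH$, where $p_m$ has blocks $p_{m,a}$ and $q_m$ has entries $q_{m,a'}$. With $\omega=e^{2\pi\imath/n}$,
\[
\sum_jw_jZ_ke_j\,\omega^{jl}=\sum_m\sigma_m\Big(\sum_ap_{m,a}\omega^{al}\Big)\Big(\sum_{a'}\overline{q_{m,a'}}\,\omega^{a'l}\Big).
\]
Take norms and average over $l$. Cauchy--Schwarz and Parseval give $\|Z_kW\|_{\mathsf A}\le\nuc{\cH(Z_k)}$. This proves \eqref{eq:cond} with an absolute constant $C_1$, and Theorem~\ref{thm:det} applies.
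\end{proof}

\subsection{Recovering the Individual Users}
\begin{proof}[Proof of Theorem~\ref{thm:char}]
(a) The indicator $x$ of a residue class modulo $r$ is a sum of exponentials with locations $\cT=\{0,1/r,\dots,(r-1)/r\}$. The range of $V_m(\cT)$ is spanned by the $r$ class indicators. So its leverages are at most $1/\lfloor m/r\rfloor\le4r/n$ for $m\ge n/2$. The signals $X_k=h_kx^\tT$ therefore satisfy Assumption~\ref{as:2} with $\mu_1=4$.

By identifiability, for each class the matrix with rows $(b_{1,j}^\tH,\dots,b_{K,j}^\tH)$, for $j$ in the class, has column rank $Ks$. Each class thus has at least $Ks$ elements and contains a basis for every user. This gives conditions 1) and 2).

If a user's rows in a class contain no affine basis, they lie on a hyperplane $b^\tH v=1$, since they span $\C^s$. Two such users, with vectors $v$ and $v'$, would give the null vector $(v,-v')$. So each class is deficient for at most one user. Hence at most one user is deficient in more than $r/2$ classes, which is condition 3).

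(b) An affine basis has at least $s-s_k$ points outside $F_k$. If there are $16t$ disjoint affine bases, Lemma~\ref{lem:norm} gives $16t(s-s_k)\le t(s-s_k)$. So $s_k=s$ and $X_k^\natural=(R_k^\tH)^{-1}Y_k^\natural$.

Let $k$ be the exceptional user, if there is one. Let $p$ be the codimension of the linear span of $F_k$, so that $s-s_k\le p+1$. Each basis has at least $p$ rows outside that span. Thus $32tp\le t(p+1)$, which forces $p=0$. Hence $[c_k\ R_k]$ has rank $s$, and $X_k^\natural$ is a linear function of $Y_k^\natural$ and $c_k^\tH X_k^\natural=Y_0^\natural-\sum_{l\ne k}c_l^\tH X_l^\natural$. Now apply Theorem~\ref{thm:main}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:iso}]
By the matrix Chernoff bound, $\sum_jb_{k,j}b_{k,j}^\tH\succeq nI/2$ for all $k$ with probability $1-O(n^{-2})$. Define $p$ as above, and take the trace on the orthogonal complement of the span of $F_k$. Only rows outside the core contribute, each at most $\mu_0s$. So $np/2\le t(p+1)\mu_0s$, which forces $p=0$.

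Thus $\ker R_k^\tH$ is trivial or is spanned by a vector $v_k$ with $c_k^\tH v_k\ne0$. In the trivial case put $v_k=0$. There are scalars $\zeta_k$ with
\[
X_k^\natural=(R_k^\tH)^\dagger Y_k^\natural+\zeta_kv_kx_k^\tT,\qquad
Y_0^\natural-\sum_kc_k^\tH(R_k^\tH)^\dagger Y_k^\natural=\sum_k\zeta_k(c_k^\tH v_k)x_k^\tT .
\]
The matrix $Y_k^\natural=(R_k^\tH h_k)x_k^\tT$ is nonzero and has rank one, so its leading singular vector gives $x_k$ up to scale. By linear independence, least squares in the second equation then gives each term $\zeta_kv_kx_k^\tT$. This procedure is Lipschitz near $Y^\natural$. Applying it to $Y^i$ and using Theorem~\ref{thm:main} proves the claim.
\end{proof}

\subsection{Random Sources}
\begin{lemma}\label{lem:lev}
Let $m_0=\lfloor n/8\rfloor$. If $V_{m_0}(\cT)$ has full column rank and least singular value $\sigma$, then every $\cT'\subset\cT$ satisfies
\[
\lambda(\cT')\le\frac{|\cT'|}{m_0}\log\frac{2m_0}{\sigma^2}.
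\]
If $\cT$ consists of at most $cn/L$ independent uniform points, then $\log(1/\sigma)\lesssim L^2$ with probability $1-O(n^{-2})$.
\end{lemma}

\begin{proof}
For $m\ge m_0$, let $D_m$ be the Gram determinant of $V_m(\cT')$. Any $m$ consecutive rows have this same Gram determinant. So in a window of $m>m_0$ consecutive rows, each end row has leverage $1-D_{m-1}/D_m\le\log(D_m/D_{m-1})$.

Adding rows can only lower a leverage. Every row of $V_{n_1}$ or $V_{n_2}$ is the end of a window of each length $m\le2m_0$. Averaging over $m_0<m\le2m_0$ gives $\lambda(\cT')\le m_0^{-1}\log(D_{2m_0}/D_{m_0})$. Finally, $D_{2m_0}\le(2m_0)^{|\cT'|}$ by Hadamard's inequality, and $D_{m_0}\ge\sigma^{2|\cT'|}$.

For random points let $\nu=\lceil L\rceil$ and $\delta=100\nu/n$. The expected number of other points within $\delta$ of a given one is at most $1$, so there are $\nu$ or more with probability at most $1/\nu!$. With probability $1-O(n^{-2})$, therefore, every point has fewer than $\nu$ such neighbors and all gaps exceed $n^{-4}$. Greedy coloring splits $\cT$ into $\nu$ classes that are $\delta$-separated.

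Fix $\tau\in\cT$. From each class remove the points within $\delta$ of $\tau$, and then add $\tau$. For a $\delta$-separated set, the least squared singular value of $V_m$ is at least $m-1/\delta-1$ \cite{moitra}. This is at least $m/2$ for $m=\lceil2/\delta\rceil+2$. So some polynomial in $e^{-2\pi\imath\tau}$ of degree less than $m$, with coefficient $\ell_1$ norm at most $\sqrt2$, equals $1$ at $\tau$ and vanishes on the rest of the modified class.

Each neighbor of $\tau$ is annihilated by a linear factor that equals $1$ at $\tau$ and has $\ell_1$ norm at most $n^4$. The product of all these polynomials has degree at most $n/50+3\nu<m_0$ and $\ell_1$ norm at most $(2n^4)^\nu$. It equals $1$ at $\tau$ and $0$ on the rest of $\cT$. These products form a left inverse of $V_{m_0}(\cT)$, so $1/\sigma\le\sqrt n(2n^4)^\nu$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:dft}]
The rows are isotropic with $\mu_0=1$, and Lemma~\ref{lem:lev} gives $\mu_1\lesssim L^2$. The $Kr\le n$ locations are almost surely distinct, so the $x_k$ are linearly independent. Since $s\ge2$ and $h_k$ is independent of $B_k$, it almost surely avoids a kernel of dimension at most one. Corollary~\ref{cor:iso} applies.
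\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:neg}]
Condition on the moduli of the amplitudes. Let $N=\sqrt{n_1n_2}$, and let $P_k$ be the factor $UV^\tH$ from a compact SVD of the scalar Hankel matrix $H_k=\cH(x_k^\tT)$. Define
\[
q_k(\tau)=\ip{P_k}{\cH(a_\tau^\tT)}/N,\qquad Q_k(\tau)=\overline{h_k[0]}\,q_k(\tau).
\]
Note that $|q_k|\le1$.

\emph{A descent direction.} Let $\tau\in\cT_k$, $l\neq k$ and $|\zeta|=1$. Add $\zeta e_0a_\tau^\tT$ to $X_k^\natural$ and subtract it from $X_l^\natural$. This direction leaves the measurements unchanged, because all rows have first entry $1$. The derivative of the nuclear norm at $U\Sigma V^\tH$ in a direction $\Delta$ is
\[
\re\ip{UV^\tH}\Delta+\nuc{(I-UU^\tH)\Delta(I-VV^\tH)}.
\]
Since $r\le\min\{n_1,n_2\}$, the row space of $\cH(X_l^\natural)$ is spanned by the truncated vectors $a_{\tau'}^\tT$ with $\tau'\in\cT_l$. So the second term is at most $2\pi nN\dist(\tau,\cT_l)$ for user $l$, and likewise it vanishes for user $k$. The first terms add up to $N\re(\zeta(Q_k(\tau)-Q_l(\tau)))$. Choosing $\zeta$ suitably, we see that $\{X_k^\natural\}$ is not a minimizer if
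\begin{equation}\label{eq:fail}
|Q_k(\tau)-Q_l(\tau)|>2\pi n\dist(\tau,\cT_l).
\end{equation}

\emph{Many locations have large $|Q_k|$.} Independence of the phases gives $\E\fro{H_k}^2\ge rN^2$. In the expansion of $\E\operatorname{tr}(H_kH_k^\tH)^2$, only terms in which the sources are paired survive. Terms with a single source contribute $O(rN^4)$. Terms with two distinct sources need two equal row indices or two equal column indices, and contribute $O(r^2nN^2)=O(rN^4)$. H\"older's inequality for the singular values gives
\[
\E\fro{H_k}^2\le(\E\nuc{H_k})^{2/3}\big(\E\operatorname{tr}(H_kH_k^\tH)^2\big)^{1/3},
\]
so $\E\nuc{H_k}\gtrsim rN$. On the other hand,
\[
\nuc{H_k}=\ip{P_k}{H_k}\le11N\sum_{\tau\in\cT_k}|q_k(\tau)|.
\]
Thus the average of $|q_k|$ over $\cT_k$ lies in $[0,1]$ and has expectation at least $c$. Independently, $|h_k[0]|\ge1/(2\sqrt s)$ with probability at least $c$, by the Paley--Zygmund inequality. So there is an absolute constant $c_0>0$ such that, with probability at least $c_0$, at least $c_0r$ locations $\tau\in\cT_k$ satisfy $|Q_k(\tau)|\ge c_0/\sqrt s$. Call these locations \emph{exposed}.

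\emph{A collision.} Let $\delta=\min\{c_0/(7n\sqrt s),(Kr)^{-3/2}\}$. With probability tending to one, the first $\lfloor K/2\rfloor$ users have at least $cKr$ exposed locations. The expected number of pairs of locations within $2\delta$ of each other is $O(\sqrt{Kr})$. So with probability tending to one, the $\delta$-neighborhood of these exposed locations has measure at least $cKr\delta$. Condition on such an outcome for these users.

Each remaining user $l$, independently, has a location within $\delta$ of an exposed location $\tau\in\cT_k$ with probability at least $1-\exp(-cKr^2\delta)$. Given the locations of user $l$, changing the sign of all its amplitudes preserves their law and changes the sign of $Q_l$. So with conditional probability at least $\frac12$,
\[
|Q_k(\tau)-Q_l(\tau)|\ge|Q_k(\tau)|\ge c_0/\sqrt s>2\pi n\delta ,
\]
which implies \eqref{eq:fail}. The probability that this happens for no $l$ is at most $\exp(-c\min\{K,K^2r^2\delta\})$, which tends to zero.
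\end{proof}

\section{Conclusion}
For independently and randomly interleaved subspace matrices and incoherent locations, simultaneous blind demixing and super-resolution is governed by a count of disjoint bases among the rows. Richness of order $r$ is necessary for identifiability, and richness of order $\mu_1r\log^5n$ suffices for CHL. For DFT rows with $s\ge2$ and random sources, CHL needs $O(Ksr\log^7n)$ samples, while MVHL fails as $K\to\infty$ when $2r\le n=o((Kr)^2/\sqrt s)$. We have not optimized the logarithmic factors. We also leave open whether a single convex program can replace the iteration for all rich families.

\begin{thebibliography}{99}
\bibitem{vargas} E. Vargas, K. V. Mishra, R. Jacome, B. M. Sadler, and H. Arguello, ``Dual-blind deconvolution for overlaid radar-communications systems,'' \emph{IEEE J. Sel. Areas Inf. Theory}, 2023.
\bibitem{chi} Y. Chi, ``Guaranteed blind sparse spikes deconvolution via lifting and convex optimization,'' \emph{IEEE J. Sel. Topics Signal Process.}, 2016.
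\bibitem{yang} D. Yang, G. Tang, and M. B. Wakin, ``Super-resolution of complex exponentials from modulations with unknown waveforms,'' \emph{IEEE Trans. Inf. Theory}, 2016.
\bibitem{vhl} J. Chen, W. Gao, S. Mao, and K. Wei, ``Vectorized Hankel lift: A convex approach for blind super-resolution of point sources,'' \emph{IEEE Trans. Inf. Theory}, 2022.
\bibitem{raza} S. Razavikia, S. Daei, M. Skoglund, G. Fodor, and C. Fischione, ``Off-the-grid blind deconvolution and demixing,'' in \emph{Proc. IEEE GLOBECOM}, 2023.
\bibitem{daei} S. Daei, S. Razavikia, M. Skoglund, G. Fodor, and C. Fischione, ``Timely and painless breakups: Off-the-grid blind message recovery and users' demixing,'' arXiv preprint, 2024.
\bibitem{wang} H. Wang, J. Chen, H. Fan, Y. Zhao, and L. Yu, ``Simultaneous blind demixing and super-resolution via vectorized Hankel lift,'' arXiv:2401.11805, 2024.
\bibitem{chen} J. Chen, ``Fast and provable simultaneous blind super-resolution and demixing for point source signals: Scaled gradient descent without regularization,'' arXiv:2407.09900, 2024.
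\bibitem{jks} P. Jung, F. Krahmer, and D. St\"oger, ``Blind demixing and deconvolution at near-optimal rate,'' \emph{IEEE Trans. Inf. Theory}, 2018.
\bibitem{hameed} H. Hameed and A. Ahmed, ``Blind deconvolution demixing using modulated inputs,'' arXiv:2602.13481, 2026.
\bibitem{cms} G. Chandrasekaran, R. Meka, and K. Stavropoulos, ``Sparse linear regression is easy on random supports,'' arXiv:2511.06211, 2025.
\bibitem{cohen} M. B. Cohen, Y. T. Lee, C. Musco, C. Musco, R. Peng, and A. Sidford, ``Uniform sampling for matrix approximation,'' in \emph{Proc. ITCS}, 2015.
\bibitem{barthe} F. Barthe, ``On a reverse form of the Brascamp--Lieb inequality,'' \emph{Invent. Math.}, 1998.
\bibitem{forster} J. Forster, ``A linear lower bound on the unbounded error probabilistic communication complexity,'' \emph{J. Comput. Syst. Sci.}, 2002.
\bibitem{vila} J. Vila, P. Schniter, S. Rangan, F. Krzakala, and L. Zdeborov\'a, ``Adaptive damping and mean removal for the generalized approximate message passing algorithm,'' in \emph{Proc. IEEE ICASSP}, 2015.
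\bibitem{hu} Y. Hu, D. Zhang, J. Ye, X. Li, and X. He, ``Fast and accurate matrix completion via truncated nuclear norm regularization,'' \emph{IEEE Trans. Pattern Anal. Mach. Intell.}, 2013.
\bibitem{idma} L. Ping, L. Liu, K. Wu, and W. K. Leung, ``Interleave-division multiple-access,'' \emph{IEEE Trans. Wireless Commun.}, 2006.
\bibitem{emac} Y. Chen and Y. Chi, ``Robust spectral compressed sensing via structured matrix completion,'' \emph{IEEE Trans. Inf. Theory}, 2014.
\bibitem{edmonds} J. Edmonds, ``Lehman's switching game and a theorem of Tutte and Nash-Williams,'' \emph{J. Res. Nat. Bur. Standards Sect. B}, 1965.
\bibitem{tropp} J. A. Tropp, ``User-friendly tail bounds for sums of random matrices,'' \emph{Found. Comput. Math.}, 2012.
\bibitem{gross} D. Gross and V. Nesme, ``Note on sampling without replacing from a finite collection of matrices,'' arXiv:1001.2738, 2010.
\bibitem{troppm} J. A. Tropp, ``User-friendly tail bounds for matrix martingales,'' Caltech ACM Report 2011-01, 2011.
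\bibitem{chatterjee} S. Chatterjee, ``Stein's method for concentration inequalities,'' \emph{Probab. Theory Related Fields}, 2007.
\bibitem{zhang} T. Zhang, ``Covering number bounds of certain regularized linear function classes,'' \emph{J. Mach. Learn. Res.}, 2002.
\bibitem{haviv} I. Haviv and O. Regev, ``The restricted isometry property of subsampled Fourier matrices,'' in \emph{Proc. SODA}, 2016.
\bibitem{bcl} K. Ball, E. A. Carlen, and E. H. Lieb, ``Sharp uniform convexity and smoothness inequalities for trace norms,'' \emph{Invent. Math.}, 1994.
\bibitem{moitra} A. Moitra, ``Super-resolution, extremal functions and the condition number of Vandermonde matrices,'' in \emph{Proc. STOC}, 2015.
\end{thebibliography}
\end{document}
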